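# Ranking the orders of the phases in a renewal risk model with generalized Erlang interarrival times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rearranging the intensities of a generalized Erlang interarrival time leaves the law of the claims unchanged. If the phases are observable, it changes what the insurer knows. We determine when one arrangement is at least as good as another in every decision problem whose payoffs and prices do not involve the phase. For given intensities, this holds exactly when an explicit triangular matrix is non-negative. It holds for all intensities with a given ranking exactly when the two permutations are related in the middle order, a lattice between the weak and Bruhat orders. The two criteria coincide if the sorted intensities have consecutive ratios at least $\rho_*=2.336\ldots$, and no smaller constant works for every number of phases. For pure investment in a constant elasticity of variance (CEV) market, with light-tailed claims and absolute risk aversion bounded away from zero and infinity, we compute the effect of the arrangement for a small risk premium. In that class, for non-lattice claims, only the exponential utility is always indifferent to the arrangement.

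**Keywords:** Renewal process; Generalized Erlang distribution; Blackwell order; Intertwining; Middle order; Optimal investment

## 1 Introduction

A renewal risk model with generalized Erlang interarrival times becomes Markovian when the current phase is added to the state. Assuming that the phase is observed, Mishura and Schmidli [15] obtain phase-wise barrier strategies for the dividend problem. Under the same assumption, Tian, Tian, Li and Li [19] study investment in a CEV stock with exponential utility. Their optimal strategy does not depend on the phase.

These works list the intensities $\lambda_1,\dots,\lambda_n$ in a fixed order. The claims do not determine that order, because a sum of independent exponential times has the same law however its terms are arranged. An insurer who sees the phases nevertheless receives different information under different arrangements. We ask which arrangements are better.

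For example, take two phases with mean lengths of one year and one week. If the long phase comes first, the change of phase warns that a claim is due in about a week. If the short phase comes first, it only marks the end of a quiet week. One expects the first arrangement to be better, and it is.

With three distinct intensities the answer is less predictable. The arrangement (slow, fast, medium) is always at least as good as (medium, fast, slow). However, (medium, slow, fast) and (fast, slow, medium) are never comparable. In both pairs, the first and last phases have simply been exchanged.

We treat two cases: the intensities are given, or only their ranking is given. The first case reduces to the signs of a change-of-basis matrix. In the second, the difficulty is to locate a negative entry of that matrix. We choose the entry combinatorially and bound it through Jacobi's triple product.

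The closest earlier work is the following.

- Our notion of dominance is that of Blackwell [1], whose sequential form goes back to Greenshtein [9].
- Non-negativity of our matrix is an instance of O'Cinneide's PH-majorization [16]; see also [11]. Cumani's canonical form [3] rests on exchanging adjacent phases. This gives non-negativity along the weak order on permutations, and in particular for the two extreme arrangements.
- Diaconis and Miclo [6] and Swart [18] intertwine a birth-and-death chain with the two extreme arrangements of its eigenvalues.
- Galvin and Zhang [8] decide when all *minors* of such a matrix are non-negative. For rearrangements of distinct intensities, their condition is again the weak order.

Dominance involves only the *entries* of the matrix, and it leads to a larger order. This is the middle order, introduced for combinatorial reasons by Bouvel, Ferrari and Tenner [2] and generalized by Schwob [17]. To our knowledge it has not previously been connected with Markov chains or with the value of information.

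The paper makes three contributions.

1. It gives an exact criterion for dominance, and shows that an exponential-utility insurer who is offered a single cover already detects every failure of dominance (Theorem 3.2).
2. It identifies the dominance relation valid for all intensities with the middle order, and finds the sharp separation of the intensities beyond which there are no other comparisons (Theorem 4.3). This is the main result.
3. It shows that the irrelevance of the phases in [19] characterizes the exponential utility, under bounds on risk aversion and for light-tailed non-lattice claims (Theorem 5.1 and Corollary 5.2).

Section 2 sets up the model. Sections 3 and 4 treat the two cases. Section 5 examines the dependence on the intensities and on the utility, and Section 6 concludes. Three proofs are given in the appendices.

## 2 Modelling

Let $n\ge2$ and $\lambda\in(0,\infty)^n$. The phase $J^\lambda$ is the Markov chain that starts at $1$, moves through $1\to2\to\cdots\to n\to1$, and leaves phase $i$ at rate $\lambda_i$. Let $N_t$ count its jumps from $n$ to $1$, and put
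$$C_t=ct-\sum_{j\le N_t}Y_j .$$
The claim sizes $Y_j$ are positive and i.i.d. Fix a horizon $T>0$ and an interest rate $r\ge0$. As in [19], we assume that $\mathbb E\exp(me^{rT}Y)<\infty$ for some $m>0$.

The stock price satisfies
$$dS_t=S_t(\mu\,dt+\sigma S_t^\beta dW_t),\qquad S_0=s>0,$$
where $\mu>r$, $\sigma>0$ and $\beta\ge0$. The Brownian motion $W$, the chain and the claim sizes are independent. If the amount $a_t$ is held in the stock, the wealth satisfies
$$dX^a_t=\big(rX^a_t+(\mu-r)a_t\big)dt+\sigma S_t^\beta a_t\,dW_t+dC_t,\qquad X_0^a=x\in\mathbb R.\tag{2.1}$$

Let $\mathbb F^\lambda=(\mathscr F^\lambda_t)$ be the augmented filtration of $(W,C,J^\lambda)$. An admissible strategy consists of a progressively measurable process $a$ with $\mathbb E\int_0^Ta_t^2S_t^{2\beta}dt<\infty$, and an adapted càdlàg process $u$ with values in some $\mathbb R^d$. The process $u$ records any other decisions, such as dividends, reinsurance or stopping.

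A *decision problem* is a Borel function $\Psi$ of the paths of $(X^a,u,S,C)$ on $[0,T]$, with values in $[-\infty,\infty)$. Its value is
$$V^\lambda(\Psi)=\sup_{(a,u)}\mathbb E\,\Psi(X^a,u,S,C).$$
An expectation is read as $-\infty$ when the negative part is not integrable. Constraints can be imposed by setting $\Psi=-\infty$. The phase enters only as information.

Throughout, $\nu$ is a rearrangement of $\lambda$, so $(W,C)$ has the same law in both models. We say that $\lambda$ *dominates* $\nu$, and write $\lambda\succeq\nu$, if
$$V^\lambda(\Psi)\ge V^\nu(\Psi)\quad\text{for every decision problem }\Psi .$$

## 3 When the intensities are given

The polynomials
$$p_i^\lambda(z)=\prod_{j<i}(1+z/\lambda_j),\qquad i=1,\dots,n+1,$$
form a basis of the polynomials of degree at most $n$. Define the matrix $K$ by
$$p_k^\nu=\sum_{i=1}^{n+1}K_{ki}\,p_i^\lambda,\qquad k=1,\dots,n+1.\tag{3.1}$$
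It is lower triangular with positive diagonal. Setting $z=0$ shows that its rows sum to $1$. Its last row is $(0,\dots,0,1)$, because $p^\nu_{n+1}=p^\lambda_{n+1}$. Moreover, $K$ is the identity only if $\nu=\lambda$.

We record three consequences of (3.1). Let $f_i^\lambda$ be the density of the time from phase $i$ to the next claim. Its Laplace transform is $p_i^\lambda/p_{n+1}^\lambda$, so
$$f_k^\nu=\sum_{i\le k}K_{ki}f_i^\lambda,\qquad k\le n.\tag{3.2}$$

Next, multiply (3.1) by $z$ and use $zp_i^\lambda=\lambda_i(p^\lambda_{i+1}-p^\lambda_i)$. With the conventions $K_{k0}=\lambda_0=\lambda_{n+1}=0$, this gives the intertwining relation
$$\nu_k(K_{k+1,i}-K_{ki})=\lambda_{i-1}K_{k,i-1}-\lambda_iK_{ki},\qquad k\le n,\quad i\le n+1.\tag{3.3}$$

Finally, divide (3.1) by $p^\lambda_{i+1}$, where $i\le n$, and expand at $z=\infty$. Only the $i$-th term contributes to the coefficient of $z^{-1}$, and it contributes $\lambda_iK_{ki}$. Hence $K_{ki}$ has the sign of
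$$\hat K_{ki}=[z^{-1}]\ \frac{\prod_{j<k}(z+\nu_j)}{\prod_{j\le i}(z+\lambda_j)}.\tag{3.4}$$

We write $K\ge0$ if every entry is non-negative. In that case an observer of $J^\lambda$ can simulate $J^\nu$ in real time.

**Lemma 3.1.** *Suppose that $K\ge0$. Let $\mathcal E$ be a sequence of independent unit exponential variables, independent of the $\lambda$-model. There is a process $J'$ with the law of $J^\nu$ such that $J'_t$ is a function of $\mathcal E$ and $(J^\lambda_v)_{v\le t}$, and $J'$ jumps from $n$ to $1$ exactly when $J^\lambda$ does. Moreover,*
$$\mathbb P\big(J^\lambda_t=i\mid J'_v,\ v\le t\big)=K_{J'_t,\,i}.\tag{3.5}$$

This is the coupling of Diaconis and Fill [5], in the continuous-time form of [7]. We verify it in Appendix A.

For the converse we use a small class of problems. Fix $t_0\in(0,T)$ and let $\tau$ be the time from $t_0$ to the next claim. Let $h$ be a bounded Borel function that vanishes on $[T-t_0,\infty)$. In the *cover problem* for $h$, the insurer holds no stock and decides at $t_0$ whether to accept a contract with net payment $h(\tau)$ at $T$. The value is
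$$\sup_{D\in\mathscr F_{t_0}}\mathbb E\Big[-\frac1m\exp\big\{-m\big(X_T^0+\mathbf 1_Dh(\tau)\big)\big\}\Big].$$

**Theorem 3.2** (comparison theorem). *The following are equivalent:*

1. *$\lambda\succeq\nu$;*
2. *every cover problem has at least as large a value under $\lambda$ as under $\nu$;*
3. *$K\ge0$.*

*Two different arrangements never dominate each other.*

*Proof.* Cover problems are decision problems, so (1) implies (2).

Assume (3), and take an admissible strategy for $\nu$ with expected payoff above $-\infty$. Up to null sets it is a non-anticipating functional of the observations. Applied to $(W,C,J')$, it has the same expected payoff, by Lemma 3.1.

Now freeze $\mathcal E$. For almost every frozen value we obtain an $\mathbb F^\lambda$-adapted strategy, which is admissible by Fubini's theorem. The stochastic integral in (2.1) commutes with freezing, since $\mathcal E$ is independent of $(W,C,J^\lambda)$. The expected payoff is therefore an average of numbers not exceeding $V^\lambda(\Psi)$. This proves (1).

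Next suppose that $K_{ki}<0$, so that $i<k\le n$. The density $f_j^\lambda$ vanishes at $0$ to order exactly $n-j$, so these densities are linearly independent on $(0,T-t_0)$. Hence there are $\delta>0$ and a Borel function $g$, vanishing on $[T-t_0,\infty)$, such that
$$|g|\le\tfrac12,\qquad \int gf_j^\lambda=-\delta\,\mathbf 1_{\{j=i\}},\quad j=1,\dots,n .$$
By (3.2), $\int gf_k^\nu=-\delta K_{ki}>0$.

Write $X_T^0=\xi_0-L$, where $L$ is the value at $T$ of the claims in $(t_0,T]$ and $\xi_0$ is known at $t_0$. The chain restarts at each claim. Thus $\mathbb E[e^{mL}\mid\mathscr F_{t_0},\tau]=\omega(\tau)$ for a finite function $\omega\ge1$ that is the same in both models. Put $h=-\frac1m\log(1-g/\omega)$. Accepting the contract on $D$ changes the expected utility by
$$\frac1m\mathbb E\big[\mathbf 1_De^{-m\xi_0}e^{mL}(1-e^{-mh(\tau)})\big]=\frac1m\mathbb E\Big[\mathbf 1_De^{-m\xi_0}\int gf_{J_{t_0}}\Big].$$
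Under $\lambda$ this is never positive. Under $\nu$ it is positive for $D=\{J^\nu_{t_0}=k\}$. So (2) fails.

Finally, mutual dominance makes both triangular matrices $K$ and $K^{-1}$ stochastic. Their diagonal entries are then $1$, so $K$ is the identity. ∎

In particular, dominance does not depend on the horizon, the market or the claim sizes.

## 4 When only the ranking of the intensities is given

Let $0<\theta_1\le\dots\le\theta_n$. We write a permutation $\pi$ as the word $\pi_1\cdots\pi_n$ and put $\theta_\pi=(\theta_{\pi_1},\dots,\theta_{\pi_n})$. Let $\ell_v(\pi)$ be the number of entries smaller than $v$ that precede $v$. For distinct intensities, this counts the slower phases that come before the phase of intensity $\theta_v$.

Inserting $1,2,\dots,n$ successively shows that $\pi\mapsto(\ell_v(\pi))_v$ is a bijection onto $\prod_v\{0,\dots,v-1\}$. Define
$$\pi\trianglerighteq\pi'\iff \ell_v(\pi)\ge\ell_v(\pi')\quad\text{for all }v.$$
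The numbers $v-1-\ell_v(\pi)$ form the inversion sequence of $\pi$. So $\trianglerighteq$ is the middle order of [2], written with the identity at the top.

**Lemma 4.1.** *If $\pi\trianglerighteq\pi'$, then $\theta_\pi\succeq\theta_{\pi'}$.*

*Proof.* By transitivity, we may assume that $\pi'$ is obtained by lowering a single $\ell_v$ by one. Let $u$ be the nearest entry to the left of $v$ that is smaller than $v$. Then
$$\pi=\cdots u\,w_1\cdots w_d\,v\cdots,\qquad \pi'=\cdots v\,w_1\cdots w_d\,u\cdots,$$
with $d\ge0$ and all $w_j>v$. Indeed, this exchange lowers $\ell_v$ by one and changes no other $\ell_j$.

Let $\mathcal C$ be the convex cone generated by the $p_i^\lambda$, where $\lambda=\theta_\pi$. Let $Q_0$ be the product of the factors $z+\theta_j$ over the entries $j$ before $u$ in $\pi$, and put $Q_j=(z+\theta_{w_j})Q_{j-1}$. Each $(z+\theta_u)Q_j$, $0\le j\le d$, is a positive multiple of a generator of $\mathcal C$, and so is $Q_0$. The identity
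$$Q_j=(z+\theta_u)Q_{j-1}+(\theta_{w_j}-\theta_u)Q_{j-1}$$
shows inductively that $Q_j\in\mathcal C$. Consequently
$$(z+\theta_v)Q_j=(z+\theta_u)Q_j+(\theta_v-\theta_u)Q_j\in\mathcal C .$$
Up to positive factors, these are the only basis polynomials changed by the exchange. Thus $K\ge0$, and Theorem 3.2 applies. ∎

For the converse we need the sign of one type of coefficient. For finite sequences $\mathbf x,\mathbf y,\mathbf b$ in $[0,1)$, define
$$F(\mathbf x,\mathbf y,\mathbf b)=[w^1]\ \frac{\prod_j(1-x_jw)\prod_j(1-y_j/w)}{(1-w)\prod_j(1-b_jw)},$$
using the Laurent expansion in $0<|w|<1$. If $\mathbf x$ has one more entry than $\mathbf b$ and all $y_j>0$, the substitution $w=-1/z$ gives
$$[z^{-1}]\ \frac{\prod_j(z+x_j)\prod_j(z+1/y_j)}{(z+1)\prod_j(z+b_j)}=-\frac{F(\mathbf x,\mathbf y,\mathbf b)}{\prod_jy_j}.\tag{4.1}$$
Also define
$$\phi(q)=1+\sum_{l\ge1}(-1)^l(l+2)q^{l(l+1)/2}=1-3q+4q^3-5q^6+6q^{10}-\cdots .$$

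**Lemma 4.2.** *The function $\phi$ has exactly one zero $q_*$ in $(0,1)$.*

1. *If $x_j,y_j,b_j\le q_*^{\,j}$ for all $j$, then $F(\mathbf x,\mathbf y,\mathbf b)>0$.*
2. *If $q_*<q<1$ and $\mathbf x=(q,q^2,\dots,q^M)$, then $F(\mathbf x,\mathbf x,\mathbf 0)<0$ for all large $M$.*

The proof is in Appendix B. Numerically $q_*=0.4280\ldots$, and we put $\rho_*=1/q_*=2.336\ldots$.

**Theorem 4.3** (ranking theorem).

1. *The relation $\theta_\pi\succeq\theta_{\pi'}$ holds for all $0<\theta_1<\dots<\theta_n$ if and only if $\pi\trianglerighteq\pi'$.*
2. *Fix $\theta$ with $\theta_{j+1}\ge\rho_*\theta_j$ for all $j$. Then $\theta_\pi\succeq\theta_{\pi'}$ if and only if $\pi\trianglerighteq\pi'$.*
3. *For every $\rho\in(1,\rho_*)$ there are $n$, intensities with $\theta_{j+1}\ge\rho\theta_j$ for all $j$, and permutations $\pi,\pi'$ such that $\theta_\pi\succeq\theta_{\pi'}$ although $\pi\trianglerighteq\pi'$ fails.*

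*Proof.* Part 1 follows from Lemma 4.1 and part 2.

*Part 2.* By Lemma 4.1 and Theorem 3.2, it suffices to find a negative entry of $K$ when $\pi\trianglerighteq\pi'$ fails. Let $v$ be the **largest** entry with $\ell_v(\pi)<\ell_v(\pi')$, and put $\ell=\ell_v(\pi)$. Let $P$ be the set of entries of $\pi$ up to and including $v$. Let $P'$ be the set of entries of $\pi'$ up to and including its $(\ell+1)$-th entry smaller than $v$. Then $v\notin P'$, and
$$|P\cap[1,v]|=|P'\cap[1,v]|=\ell+1.\tag{4.2}$$

We claim that every $j>v$ in $P$ also lies in $P'$. Otherwise take the smallest counterexample $j$. By (4.2) and minimality,
$$|P\cap[1,j-1]|\le|P'\cap[1,j-1]|.$$
In $\pi$ the entry $j$ precedes $v$, so $\ell_j(\pi)\le|P\cap[1,j-1]|-1$. In $\pi'$ it follows all of $P'$, so $\ell_j(\pi')\ge|P'\cap[1,j-1]|$. Hence $\ell_j(\pi)<\ell_j(\pi')$, contrary to the choice of $v$.

Scaling all intensities does not change $K$, so assume $\theta_v=1$. In (3.4), take $i=|P|$ and $k=|P'|+1$, and cancel the common factors. By the claim, the denominator retains $z+1$ and some factors $z+b_j$ with $b_j<1$. The numerator retains factors $z+x_j$ and $z+1/y_j$ with $x_j,y_j<1$. By (4.2), $\mathbf x$ has one more entry than $\mathbf b$.

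List each sequence in decreasing order. The separation of the intensities gives $x_j,y_j,b_j\le q_*^{\,j}$. By (4.1) and Lemma 4.2, $\hat K_{ki}<0$.

*Part 3.* Put $q=1/\rho$, and choose $M\ge2$ and $\mathbf x$ as in Lemma 4.2(2). For $0<\delta\le q^M$, consider the increasing blocks
$$\mathsf B=(\delta q^{M-1},\dots,\delta q),\qquad \mathsf A=(q^M,\dots,q),\qquad \mathsf H=(q^{-1},\dots,q^{-M}).$$
Together with $1$ they give $3M$ intensities with consecutive ratios at least $\rho$. Let
$$\lambda=(\mathsf B,1,\mathsf A,\mathsf H),\qquad \nu=(\mathsf H,\mathsf A,1,\mathsf B).$$
The intensity $1$ has $M-1$ smaller predecessors in $\lambda$ and $M$ in $\nu$, so the middle order relation fails. We show that $K\ge0$ for small $\delta$.

In $\lambda$, every intensity other than $1$ is preceded by all the smaller ones. By Lemma 4.1, $\lambda$ dominates every arrangement in which $1$ has at most $M-1$ smaller predecessors. One such arrangement is obtained from $\nu$ by exchanging $1$ with its left neighbour. This exchange alters only $p^\nu_{2M+1}$, so all rows of $K$ other than row $k=2M+1$ are non-negative. For that row we use (3.4).

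- If $i<M$, then as $\delta\to0$, $\hat K_{ki}$ tends to the coefficient of $z^{i-1}$ in $\prod_{j\le 2M}(z+\nu_j)$. This coefficient is positive.
- If $i=M$, then by (4.1), $\hat K_{ki}$ tends to $-F(\mathbf x,\mathbf x,\mathbf 0)/\prod_jx_j>0$.
- If $i>M$, the factor $z+q^M$ cancels. Then $\hat K_{ki}$ is a coefficient (3.4) for the pair obtained by deleting $q^M$ from $\lambda$ and $\nu$. In that pair, $1$ has $M-1$ smaller predecessors in both arrangements. Lemma 4.1 therefore gives $\hat K_{ki}\ge0$.

Thus $\lambda\succeq\nu$ for small $\delta$. ∎

By Lemma 4.1, the increasing arrangement of any intensities is best in every decision problem, and the decreasing arrangement is worst.

The number of pairs with $\pi\trianglerighteq\pi'$ is $\prod_v v(v+1)/2$, a fraction $(n+1)/2^n$ of all ordered pairs. For the weak order the corresponding fraction is $O(0.362^n)$ [10]. Exchanges of adjacent phases therefore yield only an exponentially small share of the comparisons in Theorem 4.3.

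## 5 Sensitivity Analysis

We first illustrate the dependence on the intensities.

**Example 5.1** (two phases). The numerical study in [19] uses $\lambda=(\frac12,2)$. For $\nu=(2,\frac12)$ we find $K_{21}=\frac34$ and $K_{22}=\frac14$. To simulate $J^\nu$, an observer of $J^\lambda$ announces phase 2 at the true change of phase or at an independent false alarm of rate $\frac32$, whichever comes first.

**Example 5.2** (three phases). Let the intensities be distinct. Since $132\trianglerighteq231$, we have $\theta_{132}\succeq\theta_{231}$. For $\lambda=\theta_{213}$ and $\nu=\theta_{312}$,
$$\hat K_{31}=(\theta_3-\theta_2)(\theta_1-\theta_2)<0 .$$
With the roles reversed, $\hat K_{21}=\theta_2-\theta_3<0$. These are the two pairs mentioned in the introduction.

**Example 5.3** (four phases). Let $\lambda=\theta_{1423}$ and $\nu=\theta_{2341}$, with distinct intensities. The two permutations are not related in the middle order. Since $1423\trianglerighteq2431$, only the third row of $K$ needs checking. We have $\hat K_{31}=(\theta_2-\theta_1)(\theta_3-\theta_1)>0$ and $\hat K_{32}=\theta_2+\theta_3-\theta_1-\theta_4$. Dominance thus holds for $\theta=(1,2,3,4)$ and fails for $\theta=(1,2,3,5)$.

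We next turn to the utility. Consider the investment problem of [19], with no other decisions:
$$V^\lambda_\varepsilon(x)=\sup_a\mathbb E\,U(X_T^a),\qquad \varepsilon=\mu-r .$$
We assume that $U\in C^2(\mathbb R)$ and $U'>0$, and that for some constants $m_1,m_2$,
$$0<m_1\le\alpha:=-U''/U'\le m_2,\qquad \mathbb E\exp(2m_2e^{rT}Y)<\infty.\tag{5.1}$$

Let $\xi=X_T^0$ be the terminal wealth without stock. Let $y=xe^{rT}+c\int_0^Te^{rt}dt$ be its value when no claim occurs. With $(\mathscr G^\lambda_t)$ the filtration of $(C,J^\lambda)$, put
$$A_t^\lambda=\mathbb E[U'(\xi)\mid\mathscr G_t^\lambda],\qquad B_t^\lambda=\mathbb E[-U''(\xi)\mid\mathscr G_t^\lambda],\qquad R_t^\lambda=A_t^\lambda/B_t^\lambda .$$
Thus $R_t^\lambda\in[1/m_2,1/m_1]$ is the insurer's conditional risk tolerance. Let $\kappa>0$ solve
$$\kappa'=\beta(2\beta+1)-2\beta r\kappa,\qquad \kappa(0)=\sigma^{-2}s^{-2\beta}.$$

**Theorem 5.1.** *Assume (5.1). As $\varepsilon\downarrow0$, with the other parameters fixed,*
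$$V^\lambda_\varepsilon(x)=\mathbb E\,U(\xi)+\frac{\varepsilon^2}2I^\lambda+o(\varepsilon^2),\qquad I^\lambda=\int_0^T\kappa(t)\,\mathbb E[A_t^\lambda R_t^\lambda]\,dt .$$
*If $\lambda\succeq\nu$, then under the coupling of Lemma 3.1,*
$$I^\lambda-I^\nu=\int_0^T\kappa(t)\,\mathbb E\big[B_t^\lambda(R_t^\lambda-R_t^\nu)^2\big]dt.\tag{5.2}$$
*This difference is positive whenever $\lambda\ne\nu$ and*
$$\mathbb E\big[U'(y-Y)\big(\alpha(y)-\alpha(y-Y)\big)\big]\ne0.\tag{5.3}$$

The proof is in Appendix C. Condition (5.3) holds for every $x$ if the absolute risk aversion is strictly monotone. For such an insurer, every comparison between different arrangements in Theorem 3.2 gives a strict gain once the risk premium is small enough.

**Corollary 5.2.** *Assume (5.1), and suppose that $Y$ is not concentrated on any lattice $d\mathbb Z$. Let $\lambda\succeq\nu$ and $\lambda\ne\nu$. Then $V^\lambda_\varepsilon(x)=V^\nu_\varepsilon(x)$ for all $x\in\mathbb R$ and $\varepsilon>0$ if and only if $\alpha$ is constant.*

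*Proof.* Suppose that $\alpha\equiv m$, so that we may take $U(x)=-e^{-mx}/m$. Write $X_T^a=\xi+G^a$. Freezing $(C,J^\lambda)$ turns an admissible $a$ into an admissible strategy adapted to $W$, for almost every frozen path. Therefore
$$V_\varepsilon^\lambda(x)=-\frac1m\,\mathbb Ee^{-m\xi}\,\inf_a\mathbb Ee^{-mG^a},$$
where the infimum is over admissible strategies adapted to $W$. This expression does not depend on the arrangement.

Conversely, suppose that the values always agree. By Theorem 5.1, the expectation in (5.3) vanishes for every $y\in\mathbb R$. This says that $\mathbb EU'(y-Y)/U'(y)$ has zero derivative. Hence $U'=U'*\mathsf m$, where $\mathsf m$ is a positive multiple of the law of $Y$.

We use Deny's theorem [4]: if the support of a positive measure $\mathsf m$ generates a dense subgroup of $\mathbb R$, every non-negative continuous solution of $f=f*\mathsf m$ is a mixture of functions $e^{-\gamma y}$ with $\int e^{\gamma v}\,\mathsf m(dv)=1$. Since $Y>0$, there is at most one such $\gamma$. So $U'$ is exponential. ∎

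## 6 Conclusion

With observable phases, the order of the Erlang intensities is a model parameter that the claims cannot reveal, but that affects the insurer's value. The signs of $K$ decide dominance for any given intensities. The comparisons valid for all intensities form the middle order, and there are no others when consecutive ratios are at least $\rho_*$.

In the pure investment problem, under the assumptions of Corollary 5.2, only the exponential utility hides the effect completely. The weak inequalities hold for every risk premium. We have proved strict inequalities in that problem only for small risk premia.

## Appendix A. Proof of Lemma 3.1

We define a Markov chain on the pairs $(k,i)$ with $K_{ki}>0$, started at $(1,1)$. From $(k,i)$ with $k\le n$, it makes two kinds of move:

- (a) at rate $\lambda_i$, it moves to $(k,i+1)$ if $K_{k,i+1}>0$, and to $(k+1,i+1)$ otherwise;
- (b) at rate $\nu_kK_{k+1,i}/K_{ki}$, it moves to $(k+1,i)$.

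By (3.3),
$$K_{kj}=0\quad\Longrightarrow\quad \nu_kK_{k+1,j}=\lambda_{j-1}K_{k,j-1}.\tag{A.1}$$
Taking $j=i+1$ shows that move (a) stays in the state space. The only state with a coordinate equal to $n+1$ is $(n+1,n+1)$. On reaching it, the chain restarts at $(1,1)$. The two coordinates therefore complete their cycles together.

The second coordinate moves only through (a), at a rate that does not involve $k$. We may thus take it to be the given chain $J^\lambda$. Move (b) is made when its rate, integrated since the last jump of the first coordinate, reaches a fresh term of $\mathcal E$. The first coordinate $J'$ is then a non-anticipating function of $J^\lambda$ and $\mathcal E$.

It remains to find the law of $J'$. Suppose that when $J'$ enters $k$, the conditional law of $J^\lambda$ given the past of $J'$ is $K_{k\cdot}$. This holds at the start of each cycle. Let $\gamma_i(t)$ be the conditional probability that, $t$ time units later, $J'$ has not jumped and $J^\lambda=i$. For $K_{ki}>0$ the forward equation is
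$$\gamma_i'=-\Big(\lambda_i+\nu_k\frac{K_{k+1,i}}{K_{ki}}\Big)\gamma_i+\lambda_{i-1}\gamma_{i-1},$$
and $\gamma_i=0$ otherwise. By (3.3), its solution is $\gamma_i(t)=e^{-\nu_kt}K_{ki}$.

The density of a jump into $(k+1,i)$ at time $t$ is then $\nu_ke^{-\nu_kt}K_{k+1,i}$. If $K_{ki}>0$, this comes from move (b). If $K_{ki}=0$, it comes from move (a) and (A.1).

So the holding time of $J'$ is exponential with rate $\nu_k$, independently of its past. Given that past and the holding time, the new law of $J^\lambda$ is $K_{k+1,\cdot}$. Induction shows that $J'$ has the law of $J^\nu$, and the formula for $\gamma_i$ gives (3.5). ∎

## Appendix B. Proof of Lemma 4.2

Write $e_j$ and $h_j$ for the elementary and complete symmetric polynomials, with $e_j=0$ for $j<0$.

**Step 1: the case $\mathbf b=\mathbf 0$.** Put
$$\Theta(w)=\prod_j(1-x_jw)\prod_j(1-y_j/w)=\sum_{j\in\mathbb Z}(-1)^jd_jw^j,\qquad d_j=\sum_le_l(\mathbf y)e_{l+j}(\mathbf x)\ge0 .$$
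Let $F_j=\sum_{l\le j}(-1)^ld_l$ be the coefficient of $w^j$ in $\Theta(w)/(1-w)$. Then $F_1=F(\mathbf x,\mathbf y,\mathbf 0)$.

Appending an entry $t\in[0,1)$ to $\mathbf x$ replaces $F_1$ by
$$F_1-tF_0=(1-t)F_1-td_1 .$$
Appending it to $\mathbf y$ replaces $F_1$ by
$$F_1-tF_2=(1-t)F_1-td_2 .$$
In both cases $\Theta(1)$ is multiplied by $1-t$. Hence $\Phi(\mathbf x,\mathbf y)=F_1/\Theta(1)$ is non-increasing in each entry.

Let $\Phi_M(q)$ be its value at $\mathbf x=\mathbf y=(q,\dots,q^M)$. It is non-increasing in $q$. It is strictly decreasing in $M\ge1$, because $d_1\ge e_1(\mathbf x)>0$.

Jacobi's triple product states that
$$\prod_{j\ge1}(1-q^j)(1-q^{j-1}w)(1-q^j/w)=\sum_{j\in\mathbb Z}(-1)^jq^{j(j-1)/2}w^j .$$
Write $\Pi(q)=\prod_{j\ge1}(1-q^j)$. As $M\to\infty$, it follows that
$$\frac{\Theta(w)}{1-w}\longrightarrow\frac{\sum_j(-1)^jq^{j(j-1)/2}w^j}{\Pi(q)(1-w)^2}$$
uniformly on $|w|=\frac12$, while $\Theta(1)\to\Pi(q)^2$. Taking the coefficient of $w$ gives
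$$\lim_{M\to\infty}\Phi_M(q)=\frac1{\Pi(q)^3}\sum_{j\le1}(2-j)(-1)^jq^{j(j-1)/2}=\frac{\phi(q)}{\Pi(q)^3}.$$

This limit is analytic and non-increasing on $(0,1)$, and it tends to $1$ as $q\to0$. At $q=\frac37$, the terms of $\phi$ through $6q^{10}$ sum to less than $-0.0005$, and the alternating remainder is negative. So $\phi$ has a unique zero $q_*$, with $q_*<\frac37$, and $\phi<0$ on $(q_*,1)$. Part 2 follows.

If $x_j,y_j\le q_*^{\,j}$, pad both sequences with zeros to a common length $M\ge1$. Then
$$\Phi(\mathbf x,\mathbf y)\ge\Phi_M(q_*)>\phi(q_*)/\Pi(q_*)^3=0 .$$
Hence $F_1>0$.

**Step 2: general $\mathbf b$.** We show that $F(\mathbf x,\mathbf y,\mathbf b)\ge F_1$ under the assumptions of part 1. Put $g_k=\sum_{j\ge0}(-1)^je_{k+j}(\mathbf y)$. For $l\ge0$ we have $F_{-l}=(-1)^l\sum_ie_i(\mathbf x)g_{i+l}$. Therefore
$$F(\mathbf x,\mathbf y,\mathbf b)-F_1=\sum_{l\ge0}h_{l+1}(\mathbf b)F_{-l}=\sum_{i\ge0}e_i(\mathbf x)\sum_{l\ge0}(-1)^lh_{l+1}(\mathbf b)\,g_{i+l}.$$
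It suffices to prove that $h_{l+1}(\mathbf b)g_{i+l}$ is non-negative and non-increasing in $l$.

From now on write $e_k=e_k(\mathbf y)$ and $h_l=h_l(\mathbf b)$. Since $q_*<\frac37$, both $e_1$ and $h_1$ are at most $\frac34$. Thus $h_{l+1}\le h_1h_l\le h_l$. The inequality $(k+1)e_{k+1}\le e_1e_k$ gives $0\le g_k\le e_k$. For $k\ge1$ it also gives $g_{k+1}\le e_k/2$, and so $g_k=e_k-g_{k+1}\ge g_{k+1}$.

Only the inequality $h_2g_1\le h_1g_0$ remains. We have
$$g_0=\prod_j(1-y_j)\ge(1-q_*)\Big(1-\frac{q_*^2}{1-q_*}\Big)=1-q_*-q_*^2\ge\frac{19}{49},\qquad g_1=1-g_0\le\frac{30}{49}.$$
Moreover,
$$h_2=\frac12\Big(h_1^2+\sum_jb_j^2\Big)\le\frac12\Big(\frac34+\frac37\Big)h_1\le\frac35h_1 .$$
Hence $h_2g_1\le\frac{18}{49}h_1\le h_1g_0$. ∎

## Appendix C. Proof of Theorem 5.1

We match a primal and a dual bound, a method familiar from [12, 13, 14]. The superscript $\lambda$ is omitted until Step 4.

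**Step 1: a change of measure.** By (5.1), $U$ is bounded above and $U'(v+g)\le U'(v)e^{m_2|g|}$. The count $N_T$ is dominated by a Poisson variable. Hence $U(\xi)$, $U'(\xi)$ and $U''(\xi)$ are square integrable.

We work in the model with $\mu=r$, and put $\eta_t=S_t^{-\beta}/\sigma$ and $\Lambda_t=\int_0^t\eta\,dW$. Itô's formula gives
$$d\eta_t^2=\big(\beta(2\beta+1)-2\beta r\eta_t^2\big)dt-2\beta\eta_t\,dW_t .$$
So $\eta^2$ is constant if $\beta=0$, and is a strictly positive square-root diffusion otherwise. In both cases $\mathbb E\eta_t^2=\kappa(t)$, and $\sup_{t\le T}\mathbb Ee^{\delta\eta_t^2}<\infty$ for small $\delta>0$.

Jensen's inequality gives $\langle\Lambda\rangle_T$ an exponential moment. The Cauchy–Schwarz inequality and the exponential supermartingale then give one for $|\Lambda_T|$. Thus
$$\Gamma=1+|\Lambda_T|+\langle\Lambda\rangle_T$$
has an exponential moment. It is independent of $\xi$.

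For small $\varepsilon$, Novikov's condition shows that $D_\varepsilon=\exp(\varepsilon\Lambda_T-\frac12\varepsilon^2\langle\Lambda\rangle_T)$ is a probability density. Also $|\log D_\varepsilon|\le\varepsilon\Gamma$. This density changes the drift of the stock to $r+\varepsilon$, and leaves $(C,J)$ independent of $S$ with the same law. The stock and its driving Brownian motion generate the same filtration. With $b_t=e^{r(T-t)}\sigma S_t^\beta a_t$, we obtain
$$V_\varepsilon=\sup_b\mathbb E[D_\varepsilon U(\xi+G)],\qquad G=\int_0^Tb\,dW,$$
where the supremum is over progressive $b$ with $\mathbb E[D_\varepsilon\int_0^Tb^2dt]<\infty$. Since $\mathbb E[U'(\xi)^2/D_\varepsilon]<\infty$ for small $\varepsilon$, every such $b$ satisfies
$$\mathbb E\Big[U'(\xi)\Big(\int_0^Tb^2dt\Big)^{1/2}\Big]<\infty.\tag{C.1}$$

Let $M_t=\int_0^tR\,d\Lambda$. Let $\tau$ be the first time at which $|\Lambda|+|M|+\langle\Lambda\rangle$ reaches a level $L$, capped at $T$. For every progressive $b$ satisfying (C.1),
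$$\mathbb E[U'(\xi)\Lambda_\tau G]=\mathbb E\int_0^\tau A_t\eta_tb_t\,dt=\mathbb E[-U''(\xi)M_\tau G].\tag{C.2}$$

To see this, add $\mathscr G_T$ to the filtration at time $0$. Then $W$ is still a Brownian motion. By (C.1), $U'(\xi)\int b\,dW$ and $U''(\xi)\int b\,dW$ are $H^1$ martingales. The stopped processes $\Lambda^\tau$ and $M^\tau$ are bounded and have bounded brackets. So the expected products equal the expected brackets. Conditioning the integrands on $\mathscr F_t$ and using $B_tR_t=A_t$ gives (C.2).

**Step 2: the lower bound.** Take $b=\varepsilon R\eta\mathbf 1_{[0,\tau]}$. This is admissible, and $G=\varepsilon M_\tau$ is bounded. We have $\mathbb E[D_\varepsilon U(\xi)]=\mathbb EU(\xi)$ and $\mathbb E[U'(\xi)M_\tau]=0$. Taylor's formula and dominated convergence give
$$\lim_{\varepsilon\downarrow0}\frac{\mathbb E[D_\varepsilon U(\xi+\varepsilon M_\tau)]-\mathbb EU(\xi)}{\varepsilon^2}=\mathbb E[U'(\xi)\Lambda_TM_\tau]+\frac12\mathbb E[U''(\xi)M_\tau^2].$$
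Optional stopping replaces $\Lambda_T$ by $\Lambda_\tau$. By (C.2), the right side then equals $\frac12\mathbb E\int_0^\tau A_tR_t\eta_t^2dt$. This increases to $I/2$ as $L\to\infty$.

**Step 3: the upper bound.** For fixed $L$ and small $\varepsilon$, define $Z>0$ and $\zeta$ by
$$Z=U'(\xi)e^\zeta=\frac{U'(\xi)(1+\varepsilon\Lambda_\tau)+\varepsilon U''(\xi)M_\tau}{D_\varepsilon}.$$
Then $|\zeta|\le c_L\varepsilon\Gamma$ for a constant $c_L$, and $\zeta/\varepsilon\to\Lambda_\tau-\Lambda_T-\alpha(\xi)M_\tau$.

For every admissible $b$ we have $\mathbb E[U'(\xi)G]=0$, by (C.1). Together with (C.2) this gives $\mathbb E[D_\varepsilon ZG]=0$. Hence
$$V_\varepsilon-\mathbb EU(\xi)\le\mathbb E[D_\varepsilon\Delta],\qquad \Delta=\sup_{g\in\mathbb R}\{U(\xi+g)-U(\xi)-Zg\}.$$
The maximizer solves $\int_0^g\alpha(\xi+v)dv=-\zeta$, so $|g|\le|\zeta|/m_1$. It follows that
$$0\le\Delta\le\frac{U'(\xi)\zeta^2e^{|\zeta|}}{m_1},\qquad \Delta=\frac{U'(\xi)\zeta^2}{2\alpha(\xi)}+o(\zeta^2)\quad\text{as }\zeta\to0 .$$
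Dominated convergence yields
$$\limsup_{\varepsilon\downarrow0}\frac{V_\varepsilon-\mathbb EU(\xi)}{\varepsilon^2}\le\frac12\mathbb E\Big[\frac{U'(\xi)}{\alpha(\xi)}\big(\Lambda_T-\Lambda_\tau+\alpha(\xi)M_\tau\big)^2\Big].$$
As $L\to\infty$, Itô's isometry shows that $\Lambda_\tau\to\Lambda_T$ and $M_\tau\to M_T$ in $L^2(U'(\xi)\,d\mathbb P)$. The right side therefore tends to $\frac12\mathbb E[-U''(\xi)M_T^2]=I/2$. This proves the expansion.

**Step 4: comparison of two arrangements.** Use the coupling, with $J^\nu=J'$. Then $\mathscr G_t^\nu\subset\mathscr G_t^\lambda\vee\sigma(\mathcal E)$, and $\mathcal E$ is independent of the $\lambda$-model. Thus
$$A_t^\nu=\mathbb E[A_t^\lambda\mid\mathscr G_t^\nu],\qquad B_t^\nu=\mathbb E[B_t^\lambda\mid\mathscr G_t^\nu].$$
Expanding the square gives (5.2).

Suppose that $\lambda\ne\nu$ and $I^\lambda=I^\nu$. Then $R_t^\lambda=R_t^\nu$ almost surely, for almost every $t$. Since $K$ is stochastic and is not the identity, there are $i<k\le n$ with $K_{ki}>0$. Also $K_{kk}>0$.

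On the event $\{N_t=0,\ J^\lambda_t=j\}$, the variables $A_t^\lambda$ and $B_t^\lambda$ take deterministic values $A_j(t)$ and $B_j(t)$. For $t>0$, the event $\{N_t=0,\ J_t^\nu=k\}$ has positive probability, and $R_t^\nu$ is constant on it. By (3.5), both $J^\lambda_t=i$ and $J^\lambda_t=k$ occur on it with positive probability. Hence
$$A_k(t)B_i(t)-A_i(t)B_k(t)=0\quad\text{for almost every }t.\tag{C.3}$$

Let $h=T-t\downarrow0$ and $d=n-k+1$. The number of phase changes in $(t,T]$ is dominated by a Poisson variable of mean $h\max_j\lambda_j$. By (5.1), paths with more than $d$ changes contribute $O(h^{d+1})$ to each of $A_i,B_i,A_k,B_k$.

From phase $i$, at most $d$ changes produce no claim. From phase $k$, fewer than $d$ changes produce no claim, and exactly $d$ changes produce one. The latter event has probability $\gamma h^d+o(h^d)$, where $\gamma=\lambda_k\cdots\lambda_n/d!$. Therefore
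$$A_i(t)=U'(y)+o(h^d),\qquad A_k(t)=U'(y)+\gamma h^d\big(\mathbb EU'(y-Y)-U'(y)\big)+o(h^d).$$
The same formulas hold for $B_i$ and $B_k$, with $-U''$ in place of $U'$. The left side of (C.3) is thus
$$\gamma h^d\,U'(y)\,\mathbb E\big[U'(y-Y)\big(\alpha(y)-\alpha(y-Y)\big)\big]+o(h^d).$$
Under (5.3) this is non-zero for all small $h>0$, which contradicts (C.3). ∎
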